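# Correlations in strongly recurrent networks of binary neurons without a closure assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

Darshan, van Vreeswijk and Hansel predicted that correlations in a balanced network with $N$ neurons and $K$ inputs per population scale as $K^{P-1}/N$. Here $P$ is the size of the largest marginal Jordan block of the interaction matrix. Their theorems concern an approximate linear equation. We analyze the network itself, on its random graph, assuming a stable uniform mode, a random balanced initial state and a fixed observation window. For any architecture with finitely many Fourier modes we obtain the asymptotics of the disorder-averaged correlations, provided $N$ is large enough compared with $K$ and the amplification. For layered architectures whose deepest paths do not cancel, we prove the law $K^{P-1}/N$ in the whole range $K^{P-1}=o(N)$. It persists when $K^{P-1}$ is a small multiple of $N$, where correlations are of order one. For long windows the exact prefactor exceeds that of the linear equation. In general, however, the Jordan form does not determine the exponent. For $K$ below suitable powers of $N$, we give networks with $P=2$ and correlations of order $\sqrt K/N$, and networks with $P=3$ and correlations of order $K^r/N$, for any $r\ge 2$.

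## I. Introduction

Cortical neurons receive many strong inputs and yet fire irregularly. Networks with synapses of order $1/\sqrt K$ account for this through a dynamic balance of excitation and inhibition [2]. In unstructured networks the same balance keeps average correlations at order $1/N$ [3,4]. Spatial structure and shared external inputs can make them much larger [5,6].

Darshan, van Vreeswijk and Hansel (DVH) [1] related the strength of correlations to the architecture. By linearizing the dynamics and factorizing averages over the connectivity, they obtained for the Fourier modes of the correlations

$$2C=\sqrt K\,(\bar JC+C\bar J^\dagger)+\frac{\sqrt K}{N}(\bar JA+A\bar J^\dagger).\tag{1}$$

Here $\bar J$ is the interaction matrix and $A$ the diagonal matrix of autocorrelations. Their theorems state that the solution scales as $K^{P-1}/N$, where $P$ is the size of the largest Jordan block of $\bar J$ with eigenvalue on the imaginary axis. For real blocks they argued that this is self-consistent if $K\propto N^\gamma$ with $\gamma<1/(P-1)$, and they left the endpoint open.

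It is not obvious that these theorems apply to the network. The structure that amplifies fluctuations of size $N^{-1/2}$ also amplifies the terms omitted from Eq. (1).

This paper controls those terms. Section II defines the model, and Section III introduces the quantities that describe its limit. Section IV states two correlation theorems for the network. Section V applies them and shows that the Jordan rule can fail in either direction. Section VI discusses the results. The remaining proofs are in the Appendices.

## II. The network model

### A. Architecture

We use the model of [1]. There are $D$ populations, each consisting of $N$ neurons equally spaced on a ring. We write $i\in\alpha$ if neuron $i$ belongs to population $\alpha$, and $\theta_i$ for its position. The connections $\Lambda_{ij}\in\{0,1\}$ are independent, with

$$\Pr[\Lambda_{ij}=1]=\frac KN f_{\alpha\beta}(\theta_i-\theta_j),\qquad i\in\alpha,\ j\in\beta .$$

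Their strengths are $J_{\alpha\beta}/\sqrt K$, negative for inhibition. Each profile $f_{\alpha\beta}(\theta)=\sum_n f^{(n)}_{\alpha\beta}e^{in\theta}$ is an even, strictly positive trigonometric polynomial with $f^{(0)}_{\alpha\beta}=1$. We set $f_{\alpha\beta}\equiv1$ if $J_{\alpha\beta}=0$. The set of modes $n\neq0$ present in some profile is denoted by $\mathcal M$.

### B. Dynamics and correlations

Each neuron has an independent Poisson clock of rate one. When the clock of $i\in\alpha$ rings, its state $S_i$ becomes $1$ if

$$h_i=\sum_\beta\frac{J_{\alpha\beta}}{\sqrt K}\sum_{j\in\beta}\Lambda_{ij}S_j+\sqrt K I_\alpha\ \ge\ \vartheta_\alpha ,$$

and $0$ otherwise. Let $\langle\cdot\rangle_T$ be the time average over $[0,T]$, and write $\delta S=S-\langle S\rangle_T$. The correlations are

$$[C_T^{(n)}]_{\alpha\beta}=\frac1{N^2}\sum_{i\in\alpha,\ j\in\beta,\ i\ne j}e^{in(\theta_i-\theta_j)}\ \mathbb E\langle\delta S_i\,\delta S_j\rangle_T ,$$

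where $\mathbb E$ averages over connections, clocks and initial states.

A finite network may eventually be trapped in a fixed point. We therefore let $N,K\to\infty$ with $K/N\to0$ at fixed $T$, and take $T\to\infty$ only afterwards. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ may depend on $T$ and on the fixed parameters.

## III. Response and autocorrelation for $N,K\to\infty$

### A. The response matrix

Let $\varphi$ be the standard normal density and $H$ its upper tail. Define

$$m=-J^{-1}I,\quad \sigma_\alpha^2=\sum_\beta J_{\alpha\beta}^2m_\beta,\quad H(z_\alpha)=m_\alpha,\quad g_\alpha=\frac{\varphi(z_\alpha)}{\sigma_\alpha},\quad e_\alpha=\frac{z_\alpha}{2\sigma_\alpha}.$$

The interaction matrix of DVH is $\bar J^{(n)}_{\alpha\beta}=g_\alpha J_{\alpha\beta}f^{(n)}_{\alpha\beta}$. A matrix is called *stable* if its eigenvalues have negative real parts. **We assume throughout that $J$ is invertible, $m\in(0,1)^D$, and $\bar J^{(0)}$ is stable.**

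For independent Poisson variables $X_\beta$ with means $Kx_\beta$, put

$$\Phi_\alpha(x)=\Pr\Big[\sum_\beta J_{\alpha\beta}X_\beta/\sqrt K+\sqrt KI_\alpha\ge\vartheta_\alpha\Big].$$

Appendix A constructs a fixed point $m^K=\Phi(m^K)$ close to $m$. **The initial states have means $m^K_\alpha$ and are independent of each other, of the connections and of the clocks.**

The *response matrix* is

$$L^{(n)}_{\alpha\beta}=f^{(n)}_{\alpha\beta}\,\partial_\beta\Phi_\alpha(m^K)=\sqrt K\,\bar J^{(n)}_{\alpha\beta}+O(1).\tag{2}$$

If the weights in row $\alpha$ of $J$ are commensurate, then more precisely

$$\partial_\beta\Phi_\alpha(m^K)=\sqrt K\,g^K_\alpha J_{\alpha\beta}+g_\alpha e_\alpha J_{\alpha\beta}^2+o(1),\qquad g^K_\alpha=g_\alpha+O(K^{-1/2}).\tag{3}$$

Both expansions are proved in Appendix A. The second term in Eq. (3) is the response to a change in the variance of the input. It is absent from Eq. (1).

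### B. The effective neuron

The effective neuron $\bar S_\alpha$ starts from an independent state of mean $m_\alpha$. At the rings of its clock it is set to $1$ if a Gaussian process exceeds $z_\alpha$, and to $0$ otherwise. This process is centered, with covariance $r_\alpha(q(t,s))$, where

$$r_\alpha(q)=\sigma_\alpha^{-2}\sum_\beta J_{\alpha\beta}^2(m_\beta^2+q_\beta),\qquad q_\beta(t,s)=\mathrm{Cov}(\bar S_\beta(t),\bar S_\beta(s)).$$

This is the self-consistent description of [2]. Appendix B constructs a solution. It also shows that $q_\alpha(t+\tau,t)\to q_\alpha^\infty+A_\alpha(\tau)$ as $t\to\infty$, where $A_\alpha$ decays exponentially and

$$A_\alpha(\tau)>A_\alpha(0)e^{-|\tau|}>0\qquad(\tau\ne0).\tag{4}$$

Let $\eta$ be the vector with independent components $\eta_\alpha=\bar S_\alpha-m_\alpha$, and let $A_T=\mathrm{diag}(\mathbb E\langle\delta\eta_\alpha^2\rangle_T)$.

## IV. Correlation theorems for the network

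For $L=L^{(n)}$, define

$$Y(t)=\eta(t)+\int_0^tLe^{(L-1)(t-s)}\eta(s)\,ds,\qquad \Sigma^{(n)}_T=\mathbb E\langle\delta Y\,\delta Y^{\top}\rangle_T .\tag{5}$$

The amplification is $\Gamma_n=\sup_{0\le t\le T}\|e^{tL^{(n)}}\|$, and $\Gamma=\max_n\Gamma_n$. The two theorems below are proved in Appendix E.

***Correlation Theorem 1 (any architecture).*** *Suppose that $K\Gamma^2\le N^{1/2-\epsilon}$ for some $\epsilon>0$. Then for every fixed $n$,*

$$NC_T^{(n)}=\Sigma_T^{(n)}-A_T+o(\Gamma_n^2),\qquad \int_0^{T/2}\|e^{tL^{(n)}}\|^2dt\ \lesssim\ \mathrm{tr}\,\Sigma^{(n)}_T\ \lesssim\ \Gamma_n^2 .$$

Suppose, for instance, that no $\bar J^{(n)}$ has an eigenvalue with positive real part or a nontrivial Jordan block on the imaginary axis. Equation (2) and Gronwall's inequality then give $\Gamma=O(1)$. Correlations are thus $O(1/N)$ for $K\le N^{1/2-\epsilon}$, as DVH predicted.

For feedforward architectures the condition on $K$ can be weakened considerably. Draw an arrow $\beta\to\alpha$ when $f_{\alpha\beta}$ is not constant. Unmodulated connections are unrestricted and may be fully recurrent. Call a population *free* if it lies on no directed cycle, loops included. The depth $d(\alpha)$ is the largest number of arrows pointing to free populations along a walk ending at $\alpha$.

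We call the architecture *layered of depth* $d=\max_\alpha d(\alpha)\ge1$ if:

1. for each $n\in\mathcal M$, the restriction of $\bar J^{(n)}$ to every strongly connected component containing a cycle is stable;
2. all populations of depth $d$ are free.

Every acyclic graph with at least one arrow is layered, and $d$ is then the length of its longest path.

Let $\Pi$ be the spectral projection of $\bar J^{(n)}$ for the eigenvalue $0$. Put

$$M=(\bar J^{(n)})^d\,\Pi,\qquad k_d(s)=\frac{s^{d-1}e^{-s}}{(d-1)!},\qquad \kappa_{\alpha,T}=\mathbb E\big\langle[\delta(k_d*\eta_\alpha)]^2\big\rangle_T>0,$$

where $*$ is convolution on $[0,\infty)$.

***Correlation Theorem 2 (layered architectures).*** *Suppose that the architecture is layered of depth $d$ and that $K^d=o(N)$. Then for $n\in\mathcal M$,*

$$\frac N{K^d}\,C_T^{(n)}\longrightarrow M\,\mathrm{diag}(\kappa_{\alpha,T})\,M^\top.\tag{6}$$

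*The largest marginal Jordan block of $\bar J^{(n)}$ has size $P\le d+1$, and the limit is nonzero exactly when $P=d+1$. Moreover,*

$$\lim_{T\to\infty}\kappa_{\alpha,T}=\int_0^\infty\!\!\int_0^\infty k_d(s)k_d(s')A_\alpha(s-s')\,ds\,ds'\ >\ 4^{-d}\binom{2d}{d}A_\alpha(0).\tag{7}$$

The right side of Eq. (7) is the prefactor given by Eq. (1). Indeed, the solution of that equation is $NC+A=2\int_0^\infty e^{-2t}e^{t\sqrt K\bar J}Ae^{t\sqrt K\bar J^\dagger}dt$.

***Corollary.*** *For a layered architecture and any $T,\epsilon>0$, there is $c>0$ such that the two sides of Eq. (6) differ by at most $\epsilon$ whenever $K\ge1/c$ and $K^d\le cN$.*

If this failed, there would be a sequence contradicting Theorem 2. Hence, when $P=d+1$, the scaling law also holds at the endpoint $K=(cN)^{1/(P-1)}$ for small $c$. There the correlations stay bounded away from zero as $N\to\infty$. For $P=2$ these networks are densely connected.

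## V. Applications

### A. Two-population networks

If only the connections from $I$ to $E$ are modulated, then $d=1$. For $K=o(N)$, Theorem 2 gives

$$\lim_{T\to\infty}\ \lim_{N,K\to\infty}\frac NK\,[C^{(n)}_T]_{EE}=(\bar J^{(n)}_{EI})^2\int_0^\infty e^{-\tau}A_I(\tau)\,d\tau .$$

Equation (1) has the smaller number $A_I(0)/2$ in place of the integral.

When the feedforward structure is hidden, the exponent itself can change. Take $\mathcal M=\{\pm1\}$ and

$$\bar J^{(1)}=c\begin{pmatrix}1&-a\\1/a&-1\end{pmatrix},\qquad a,c>0.\tag{8}$$

Here $P=2$, and Eq. (1) predicts $K/N$. Define

$$\Omega=e_I(J_{IE}-J_{II})-e_E(J_{EE}-J_{EI}).$$

***Correlation Theorem 3.*** *Assume Eq. (8), commensurate weights and $\Omega>0$. If $K\le N^{1/3-\epsilon}$, then $\|C_T^{(1)}\|\asymp\sqrt K/N$ for each fixed $T$.*

*Proof.* By Eq. (3),

$$L_{\alpha\beta}=\sqrt Kg^K_\alpha J_{\alpha\beta}f^{(1)}_{\alpha\beta}\Big[1+\frac{e_\alpha J_{\alpha\beta}+o(1)}{\sqrt K}\Big].$$

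Since $\det\bar J^{(1)}=0$, this gives $\det L=(c^2\Omega+o(1))\sqrt K$. Also $\lambda=\frac12\mathrm{tr}L=O(1)$. With $\omega^2=\det L-\lambda^2\asymp\sqrt K$,

$$e^{tL}=e^{\lambda t}\big[\cos\omega t+(L-\lambda)\,\omega^{-1}\sin\omega t\big].$$

As $\|L\|\asymp\sqrt K$, both bounds in Theorem 1 are of order $\sqrt K$. Its hypothesis holds because $K\Gamma^2\asymp K^{3/2}$. ∎

DVH illustrate hidden structure with $J_{EE}=0.3$, $J_{EI}=-2.5$, $J_{IE}=3$, $J_{II}=-5$ and $I_E=I_I=0.3$. These values give $m=(0.125,0.135)$, $e_E\approx0.622$, $e_I\approx0.260$ and $\Omega\approx0.34$. Theorem 3 therefore applies to these weights, for any positive profiles satisfying Eq. (8). This does not conflict with their simulations: for $c\le1/20$, the quantity $c^2\Omega\sqrt K$ reaches one only when $K>10^6$.

### B. Networks with more populations

The Jordan rule can also underestimate the exponent, by an arbitrary amount.

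***Correlation Theorem 4.*** *For every integer $r\ge2$ there is a network of $3r+1$ inhibitory populations in which $\bar J^{(1)}$ is nilpotent with $P=3$, and $\|C_T^{(1)}\|\asymp K^r/N$ whenever $K^{r+1}\le N^{1/2-\epsilon}$.*

*Proof.* Take hub populations $\mathsf H_0,\dots,\mathsf H_r$ and relay populations $\mathsf R_k,\mathsf R_k'$, $1\le k\le r$. Each inhibits itself with weight $-1$, without modulation. The other connections have a single harmonic and are as follows.

| Connection | $J$ | $f^{(1)}$ |
|---|---|---|
| $\mathsf H_{k-1}\to\mathsf R_k$ and $\mathsf H_{k-1}\to\mathsf R'_k$ | $-1$ | $1/4$ |
| $\mathsf R_k\to\mathsf H_k$ | $-1$ | $1/4$ |
| $\mathsf R'_k\to\mathsf H_k$ | $-2$ | $-1/8$ |

Take equal thresholds, and choose $I$ so that all $m_\alpha=1/4$. The matrix $\bar J^{(0)}$ is triangular with negative diagonal, hence stable.

The two relays have equal gains, so the two paths from $\mathsf H_{k-1}$ to $\mathsf H_k$ cancel in $(\bar J^{(1)})^2$. Every path of length three contains a passage from hub to hub. Thus $(\bar J^{(1)})^3=0$. The path $\mathsf R_1\to\mathsf H_1\to\mathsf R_2$ shows that $(\bar J^{(1)})^2\neq0$.

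The rates $m^K$ of the two relays solve the same equation $x=\Phi_{\mathsf R_k}(m^K_{\mathsf H_{k-1}},x)$, whose right side is nonincreasing in $x$. They are therefore equal, and $L_{\mathsf R_k\mathsf H_{k-1}}=L_{\mathsf R'_k\mathsf H_{k-1}}$ is of order $\sqrt K$. By Eq. (3),

$$L_{\mathsf H_k\mathsf R_k}+L_{\mathsf H_k\mathsf R'_k}\longrightarrow-\tfrac14\,g_{\mathsf H_k}e_{\mathsf H_k}\ne0 .$$

So each complete stage contributes a factor of order $\sqrt K$ to a power of $L$, and so does a half stage at either end of a path. There are $r$ stages, hence $\Gamma\lesssim K^{r/2}$. Finally, $|[e^{tL}]_{\mathsf H_r\mathsf H_0}|\asymp t^{2r}K^{r/2}$, and Theorem 1 applies. ∎

In this network the modulation of the mean input cancels at every hub. The fluctuations pass from stage to stage through the modulation of the input variance.

## VI. Discussion

### A. Main results

Passing from Eq. (1) to the network requires two changes. First, the fluctuations are driven by a process with the true autocorrelation, whereas Eq. (1) corresponds to an exponential one. This changes prefactors. Second, they propagate through $L$ rather than $\sqrt K\bar J$. The difference between these matrices is only $O(1)$, but it can change the exponent when the Jordan structure relies on cancellations.

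### B. Scope of the results

The theorems concern disorder averages on fixed windows, from the initial law of Section III. We do not prove that the limits in $N$ and $T$ commute. The constant in the Corollary and those in Theorem 3 may depend on $T$. The range in Theorem 1 is not claimed to be optimal.

### C. Relation to previous works

The closest work is [1], which introduced the problem and the exponent $P-1$. We follow its arXiv version. As we recall, the journal version adds a source term of order $1/N$ to the closed equation. Our comparison of prefactors refers to Eq. (1) only.

Formulas like Eq. (5) are familiar as linear response approximations [3,5,7]. Recent cavity and diagrammatic calculations support them for nonlinear networks with i.i.d. couplings [8], or with a weak response along collective modes [9]. They do not cover the amplified modes studied here. Amplification by hidden feedforward structure [10] and signal transmission by the input variance [11] are also known mechanisms.

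Rigorous work includes a hydrodynamic limit for a different balanced model [12], and limit theorems for asymmetric spin glass diffusions [13,14]. We borrow the idea of averaging over the disorder first from [13], and of conditioning it on the trajectory as in [14]. Our coupling follows Sznitman [15]. The principle that queries with few possible answers reveal little about a sample is used in adaptive data analysis [16]. The main technical step here, Appendix D, determines the collective noise at precision $o(N^{-1/2})$ when the law of the connections varies with position.

### D. Directions for future work

It remains to describe the nonlinear regime in which $K^d/N$ is not small, and to obtain estimates uniform in time. Profiles with infinitely many Fourier modes are also not covered.

## References

1. R. Darshan, C. van Vreeswijk and D. Hansel, arXiv:1803.00643; Phys. Rev. X **8**, 031072 (2018).
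2. C. van Vreeswijk and H. Sompolinsky, Neural Comput. **10**, 1321 (1998).
3. A. Renart et al., Science **327**, 587 (2010).
4. M. Helias, T. Tetzlaff and M. Diesmann, PLoS Comput. Biol. **10**, e1003428 (2014).
5. R. Rosenbaum et al., Nat. Neurosci. **20**, 107 (2017).
6. C. Baker, C. Ebsch, I. Lampl and R. Rosenbaum, Phys. Rev. E **99**, 052414 (2019).
7. J. Trousdale, Y. Hu, E. Shea-Brown and K. Josić, PLoS Comput. Biol. **8**, e1002408 (2012).
8. D. G. Clark, arXiv:2604.23489.
9. A. J. Wakhloo and S. Mizera, arXiv:2611.21592.
10. B. K. Murphy and K. D. Miller, Neuron **61**, 635 (2009).
11. B. Lindner and L. Schimansky-Geier, Phys. Rev. Lett. **86**, 2934 (2001).
12. J. MacLaurin and P. Vilanova, arXiv:2412.17273.
13. G. Ben Arous and A. Guionnet, Probab. Theory Relat. Fields **102**, 455 (1995).
14. M. Arnese and K. Hu, arXiv:2604.05234.
15. A.-S. Sznitman, *Topics in propagation of chaos*, Lecture Notes in Math. 1464 (1991).
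16. G. Blanc, *Subsampling suffices for adaptive data analysis*, STOC (2023).
17. A. D. Barbour and P. Hall, Math. Proc. Cambridge Philos. Soc. **95**, 473 (1984).
18. W. V. Li and Q.-M. Shao, Probab. Theory Relat. Fields **122**, 494 (2002).
19. R. O'Donnell, *Analysis of Boolean Functions* (Cambridge, 2014), Ch. 8.
20. I. Pinelis, Ann. Probab. **22**, 1679 (1994).

## Appendix A: The response matrix

By the Berry–Esseen theorem, uniformly for bounded $w$,

$$\Phi_\alpha(m+w/\sqrt K)-m_\alpha-w_\alpha/\sqrt K=H\Big(\frac{\vartheta_\alpha-(Jw)_\alpha}{\sigma_\alpha}\Big)-m_\alpha+O(K^{-1/2}).$$

The limiting map has a zero $w^*$ with invertible Jacobian $\bar J^{(0)}$. Brouwer's theorem gives a fixed point $m^K=m+w^*/\sqrt K+O(1/K)$.

Differentiating the Poisson weights twice gives, near $m$,

$$|\partial_\beta\partial_\gamma\Phi_\alpha|\le\mathbb E\Big|\Big(\frac{X_\beta}{x_\beta}-K\Big)\Big(\frac{X_\gamma}{x_\gamma}-K\Big)-\delta_{\beta\gamma}\frac{X_\beta}{x_\beta^2}\Big|\lesssim K.\tag{A1}$$

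The first derivative $\partial_\beta\Phi_\alpha$ is $K$ times the change in the probability when $X_\beta$ is increased by one. Suppose $J_{\alpha\beta}\ne0$. Given the other counts, exactly one integer value $k$ of $X_\beta$ makes this increase cross the threshold. Its probability is

$$(Kx_\beta)^{-1/2}\varphi\big((k-Kx_\beta)/\sqrt{Kx_\beta}\big)+O(1/K).$$

Up to rounding, $k$ is an affine function of the other counts. Averaging over them with the Berry–Esseen theorem gives $g_\alpha|J_{\alpha\beta}|/\sqrt K+O(1/K)$ at $x=m^K$. This proves Eq. (2).

Now let $J_{\alpha\beta}=\lambda l_\beta$, with $\lambda>0$ and integers $l_\beta$ of greatest common divisor one. Put $Z=\sum l_\beta X_\beta$ and $p(k)=\Pr[Z=k]$, so that $\Phi_\alpha=\Pr[Z\ge k_0]$ for some integer $k_0$. On $[-\pi,\pi]$ we have $|\mathbb Ee^{i\omega Z}|\le e^{-cK\omega^2}$. Fourier inversion and dominated convergence give, for $k=k_0+O(1)$,

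$$p(k+1)-p(k)=\frac{\lambda^2\varphi'(z_\alpha)+o(1)}{K\sigma_\alpha^2}=\frac{-2\lambda^2g_\alpha e_\alpha+o(1)}K .$$

Let $p_*=\frac12[p(k_0-1)+p(k_0)]$. For either sign of $l_\beta$, summation yields

$$\partial_\beta\Phi_\alpha=K\big(\Pr[Z\ge k_0-l_\beta]-\Pr[Z\ge k_0]\big)=Kp_*l_\beta+g_\alpha e_\alpha J_{\alpha\beta}^2+o(1).$$

This is Eq. (3), with $g^K_\alpha=\sqrt Kp_*/\lambda$. The estimate of $g^K_\alpha$ follows from Eq. (2).

## Appendix B: The effective neuron

### 1. Construction

Let $v_\alpha=m_\alpha(1-m_\alpha)$. Let $\psi_\alpha(r)$ be the covariance of the indicators that two standard normals with correlation $r$ exceed $z_\alpha$. By Mehler's formula, $\psi_\alpha$ is a power series with nonnegative coefficients, and $\psi_\alpha(1)=v_\alpha$. Its derivative $e^{-z_\alpha^2/(1+r)}/(2\pi\sqrt{1-r^2})$ diverges at $r=1$.

Put $\Psi_\alpha=\psi_\alpha\circ r_\alpha$. Conditioning on the last updates before $s$ and $t$, self-consistency reads, for $s\le t$,

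$$q(t,s)=ve^{-(t-s)}+\int_s^tdt'\int_0^sds'\,e^{-(t-t')-(s-s')}\,\Psi(q(t',s')).\tag{B1}$$

Iterate this equation starting from $ve^{-|t-s|}$. Every iterate is the covariance of a neuron, so it is at most $v$, and the iterates increase. Their limit is a continuous covariance that solves Eq. (B1). This is the solution we use. Since $\Psi\le v$, we have $v-q(t,s)\ge ve^{-s}(1-e^{-(t-s)})$, and so

$$1-r_\alpha(q(t,s))\gtrsim|t-s|\qquad(s,t\le T).\tag{B2}$$

Define $w(t)=2v-2\int_0^te^{-(t-s)}\Psi(q(t,s))ds$, which is at least $2ve^{-t}$. Equation (B1) can be rewritten as

$$q(t,s)=ve^{-t-s}+\int_0^{s}e^{-t-s+2s'}w(s')ds'+\int_0^t\!\!\int_0^se^{-(t-t')-(s-s')}\Psi(q(t',s'))\,ds'dt'.\tag{B3}$$

The kernel $\Psi(q)$ is a covariance. Thus, as far as second moments are concerned, $\dot\eta+\eta$ is white noise of intensity $w$ plus an uncorrelated process. Both are uncorrelated with $\eta(0)$. In particular $q_\alpha$, and hence $r_\alpha(q)$, is strictly positive definite at distinct times.

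### 2. Long times

Let $q^\infty$ be the increasing limit of the iterates of $\Psi$ starting from $0$. It lies below every $x\in[0,v]$ with $\Psi(x)\le x$. Since $\psi_\alpha'(1)=\infty$, the vector $x=(1-\epsilon)v$ has this property for small $\epsilon$. Hence $A(0):=v-q^\infty$ is strictly positive.

The function $x\mapsto[\Psi_\alpha(q^\infty+xA(0))-q^\infty_\alpha]/A_\alpha(0)$ is a nonlinear power series with nonnegative coefficients that fixes $0$ and $1$. On $[0,1]$ it is therefore at most $(1-\epsilon)x+\epsilon x^2$, for some $\epsilon>0$ common to all $\alpha$.

Let $\xi(\tau)=\frac32\,\mathrm{sech}^2(\sqrt\epsilon\,\tau/2+\tau_0)$, with $\tau_0>0$ chosen so that $\xi(0)=1$. Then $\xi-\xi''=(1-\epsilon)\xi+\epsilon\xi^2$, and two integrations by parts give

$$\xi(\tau)=e^{-\tau}+\int_0^\tau ds\int_0^\infty ds'\,e^{-(\tau-s)-s'}(\xi-\xi'')(s+s').$$

Induction on the iterates of Eq. (B1) now shows that

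$$q(t,s)\le q^\infty+A(0)\,\xi(|t-s|).$$

By Eq. (B1), $\underline q=\liminf_{s,t\to\infty}q(t,s)$ satisfies $\underline q\ge\Psi(\underline q)$. Hence $\underline q\ge q^\infty$, and $q(t,s)\to q^\infty$ when $s$ and $t-s$ both tend to infinity.

Another induction shows that $q(t+\tau,t)$ increases with $t$. Its limit $q^\infty+A(\tau)$ satisfies $0\le A(\tau)\le A(0)\xi(\tau)$ and

$$A(\tau)=A(0)e^{-\tau}+\int_0^\tau ds\int_0^\infty ds'\,e^{-(\tau-s)-s'}\big[\Psi(q^\infty+A(s+s'))-q^\infty\big].$$

The bracket is nonnegative, so $A>0$. The bracket is then strictly positive, which proves Eq. (4).

## Appendix C: The dynamics averaged over the connectivity

### 1. Conditional law of the connections

Fix a population $\alpha$. Let $\mu_\theta$ be the law of the row of incoming connections at position $\theta$, and write $\mu_i=\mu_{\theta_i}$. For an arbitrary row $\Lambda$, let $h_t(\Lambda)$ be the input it would collect from the actual configuration $S(t-)$. Put $G_t=\mathbf 1\{h_t\ge\vartheta_\alpha\}$. Integrals against $\mu_\theta$ are taken over $\Lambda$, with the trajectory held fixed.

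A *cell* is a set of rows $B=\{G_{t_1}=b_1,\dots,G_{t_k}=b_k\}$. We denote by $\bar\mu(B)$ the corresponding probability for the Gaussian input of the effective neuron. Let $B_i(t)$ be the cell defined by the update times and outcomes of neuron $i$ up to time $t$. Let $k_i$ be its number of updates in $[0,T]$.

The *history* consists of the initial states, update times and outcomes. Given the clocks and initial states, a prescribed sequence of outcomes occurs exactly when each row lies in the cell that this sequence defines. Hence, **given the history, the rows are independent with laws $\mu_i(\cdot\,|B_i(t))$.** This remains true if the future clocks are also given.

An update $a$ of neuron $i$, at time $t_a$, splits its cell $B_a$ into $B_a^0$ and $B_a^1$. The outcome $b_a$ equals $1$ with conditional probability $\pi_a=\mu_i(B_a^1)/\mu_i(B_a)$. The update multiplies $1/\mu_i(B_i)$ by at most $2$ in conditional mean, and it leaves the other cells unchanged. For any set $U$ of neurons it follows that

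$$\mathbb E\Big[\prod_{i\in U}\mu_i(B_i(T))^{-1}\,\Big|\,\text{clocks}\Big]\le\prod_{i\in U}2^{k_i}.\tag{C1}$$

The same bound holds for effective neurons.

Define the local rates

$$x_{\alpha\beta}(\theta,t)=\frac1N\sum_{j\in\beta}f_{\alpha\beta}(\theta-\theta_j)S_j(t).$$

A sum of independent Bernoulli variables with means $p_j$ is within $\max_jp_j$ of the Poisson law with the same mean, in total variation [17]. Thus

$$\mu_\theta(G_t)=\Phi_\alpha(x_{\alpha\cdot}(\theta,t-))+O(K/N).\tag{C2}$$

A stopping time $\zeta$ of the history is *admissible* if $\sqrt K|x_{\alpha\beta}(\theta,t)-m^K_\beta|$ is bounded by a deterministic $o(1)$ for all $\alpha,\beta,\theta$ and $t<\zeta$. The same bound then holds for $\sqrt K|\partial_\theta x_{\alpha\beta}|$, since $x_{\alpha\beta}$ is a trigonometric polynomial of bounded degree. Up to time $\zeta$, the input $h_t$ has mean $\vartheta_\alpha-\sigma_\alpha z_\alpha+o(1)$ and variance $\sigma_\alpha^2+o(1)$ under every $\mu_\theta$. In particular $\mu_\theta(G_t)=m_\alpha+o(1)$.

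In the rest of Appendices C and D, $\zeta$ is admissible. Only times and updates in $(0,\zeta\wedge T]$ are considered.

### 2. Coupling with independent neurons

The history can be generated by setting $b_a=\mathbf 1\{U_a\le\pi_a\}$, with independent uniform variables $U_a$. Give each neuron an effective partner that uses the same clock and the same $U_a$, with conditional probabilities $\bar\pi$ computed from $\bar\mu$. Couple their initial states so that they differ with probability $|m_\alpha^K-m_\alpha|$. The partners are independent of each other.

Let $N\Delta(t)$ be the number of neurons whose history up to $t\wedge\zeta$ differs from that of their partner.

***Lemma 1.*** *In probability, $\Delta(T)\to0$. For each $k$, also $\sup|\mu_\theta(B)-\bar\mu(B)|\to0$ in probability, where the supremum is over $\theta$ and over cells with $k$ times.*

*Proof.* The covariance of $h_s$ and $h_{s'}$ under $\mu_\theta$ is

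$$\sum_\beta\frac{J_{\alpha\beta}^2}N\sum_{j\in\beta}f_{\alpha\beta}(\theta-\theta_j)S_j(s-)S_j(s'-)+O(K/N).$$

For the partners, this sum obeys the law of large numbers. The convergence is uniform in $\theta,s,s'$, since few clocks ring between neighboring points of a fine time grid. For $s,s'\le t$, the correlation coefficient $r$ therefore differs from $\bar r=r_\alpha(q(s,s'))$ by $O(\Delta(t)+\epsilon_N)$, where $\epsilon_N\to0$ in probability.

By the central limit theorem, $\mu_\theta(B)$ is within $\epsilon_{k,N}$ of the Gaussian orthant probability with correlations $r$ and threshold $z_\alpha$. Here $\epsilon_{k,N}\to0$ is deterministic. The error is uniform because the summands are $O(K^{-1/2})$, the marginal variances converge to $\sigma_\alpha^2>0$, and the set of correlation matrices is compact.

The normal comparison inequality [18] bounds the difference of two such orthant probabilities by $\frac1{2\pi}\sum_{l<l'}|\arcsin r_{ll'}-\arcsin\bar r_{ll'}|$. On $[0,1]$ we have $|\arcsin r-\arcsin\bar r|\le2|r-\bar r|/\sqrt{1-\bar r}$. With Eq. (B2),

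$$|\mu_\theta(B)-\bar\mu(B)|\le\epsilon_{k,N}+O(\Delta(t)+\epsilon_N)\sum_{l<l'}|t_l-t_{l'}|^{-1/2}.$$

A neuron that still agrees with its partner, after $k$ updates, separates from it at rate

$$|\pi-\bar\pi|\le\min\Big\{1,\ \frac1{\bar\mu(B)}\sum_{b=0,1}|\mu_i(B^b)-\bar\mu(B^b)|\Big\}.$$

This is at most $\min\{1,2\epsilon_{k+1,N}/\bar\mu(B)\}+\gamma_i(t)(\Delta(t)+\epsilon_N)$. Here $\gamma_i(t)$ is a constant times $\bar\mu(B)^{-1}\sum|t_l-t_{l'}|^{-1/2}$, with the sum over pairs among $t$ and the past update times.

Both the first term and $\gamma_i$ depend only on the partner. The time integral of the first term tends to zero in mean, by dominated convergence. Equation (C1) gives $\mathbb E\int_0^T\gamma_i\,dt\lesssim1$. Finally, $\Delta$ differs from its compensator by a martingale of size $O(N^{-1/2})$. Gronwall's inequality yields

$$\Delta(T)\le o_{\mathbb P}(1)\exp\Big(\frac1N\sum_i\int_0^T\gamma_i\,dt\Big)=o_{\mathbb P}(1).$$

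The second assertion follows from the comparison inequality and the uniform continuity of $\arcsin$. ∎

## Appendix D: The collective noise

Let $u$ be a deterministic measurable function with $|u|\le1$, which may depend on $N$. Define

$$F_t=\int_0^{t\wedge\zeta}u(s)G_s\,ds,\qquad Z_i(t)=\int_0^{t\wedge\zeta}u(s)\big[dS_i+(S_i-\mu_i(G_s))ds\big].$$

We show that sums of the $Z_i$ have the second moments of sums of independent terms. The difficulty is that $F_t$ depends on all the rows. We handle it by pairing $F_t$ with a martingale in a Hilbert space.

### 1. Dependence on position

Let $p_j(\theta)$ be the mean of $\Lambda_j$ under $\mu_\theta$. The products of distinct factors $(\Lambda_j-p_j)/\sqrt{p_j(1-p_j)}$ form an orthonormal basis of $L^2(\mu_\theta)$ [19]. For a function $F$ of the row, let $\hat F(\theta)\in\ell^2$ be its coefficient vector. Let $\nabla_jF$ be the change in $F$ when $\Lambda_j$ goes from $0$ to $1$. Then

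$$\partial_\theta\hat F=\widehat{\mathcal DF},\qquad \mathcal DF=\frac12\sum_jp_j'\Big(\frac{\Lambda_j}{p_j}+\frac{1-\Lambda_j}{1-p_j}\Big)\nabla_jF.\tag{D1}$$

For one coordinate, this follows by differentiating the two coefficients $F(0)+p\nabla F$ and $\sqrt{p(1-p)}\,\nabla F$. The general case follows from the product rule for tensor products.

Let $\mathcal H$ be the Sobolev space $H^1$ of $\ell^2$-valued functions on the ring. With constants independent of the dimension,

$$\|W(\theta)\|\lesssim\|W\|_{\mathcal H},\qquad\|W(\theta)-W(\theta')\|\lesssim|\theta-\theta'|^{1/2}\|W\|_{\mathcal H}.\tag{D2}$$

***Lemma 2.*** *Outside an event of probability $O(e^{-c\sqrt N})$, we have $\sup_{t\le T}\|\hat F_t\|_{\mathcal H}\lesssim1$.*

*Proof.* Choose $\beta$ with $J_{\alpha\beta}\ne0$, and cut time into intervals of length $K^{-1/2}/4$. For each interval, consider the neurons of $\beta$ that start silent and whose only update in $[0,T]$ falls in it. There are at least $cN/\sqrt K$ of them, except with probability $O(e^{-c\sqrt N})$.

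If its update occurs by time $\zeta$, such a neuron turns on with conditional probability $\mu_i(G_t)\ge m_\beta/2$. Azuma's inequality and a union bound give the following, outside an event of the stated probability. Whenever $s'-s\ge K^{-1/2}$, the set $U$ of neurons of $\beta$ that are silent at $s$ and active at $s'$ has size $\gtrsim N(s'-s)$. By admissibility, the set $U'$ of those active at $s$ has size $\gtrsim N$.

Let $\Xi_s$ be the sum, over all populations $\beta'$, of the absolute values of

$$\sum_{j\in\beta'}p_j'S_j(s-)\frac{\Lambda_j}{p_j}\qquad\text{and}\qquad\sum_{j\in\beta'}p_j'S_j(s-)\frac{1-\Lambda_j}{1-p_j}.\tag{D3}$$

Under $\mu_\theta$, each of these sums has mean $K\partial_\theta x_{\alpha\beta'}=O(\sqrt K)$ and variance $O(K)$.

The difference $\nabla_jG_s$ vanishes if $j$ is silent. For active $j$ it depends on $j$ only through its population and the value of $\Lambda_j$. It also vanishes outside the set $O_s=\{|h_s-\vartheta_\alpha|\le\max_{\beta'}|J_{\alpha\beta'}|/\sqrt K\}$. Hence

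$$|\mathcal DG_s|\le\Xi_s\mathbf 1_{O_s}.$$

Split the neurons into two groups, each containing half of $U$ and half of $U'$, up to rounding. A sum of independent Bernoulli variables with variance $V$ lies in a given interval of bounded length with probability $O(V^{-1/2})$. Condition on the coordinates in either group. Apply this bound first to $h_{s'}$, using the remaining half of $U$, on which $h_s$ does not depend. Then apply it to $h_s$, using the remaining half of $U'$. The conditional probability of $O_s\cap O_{s'}$ is $O(K^{-1}(s'-s)^{-1/2})$.

Each sum in Eq. (D3) is its mean plus one centered term from each group. Conditioning on that group, we obtain

$$\mu_\theta\big[(\Xi_s^2+\Xi_{s'}^2)\mathbf 1_{O_s\cap O_{s'}}\big]\lesssim(s'-s)^{-1/2}.$$

For $s'-s<K^{-1/2}$, the same argument with $U'$ alone gives $O(\sqrt K)$. Integrating over $s$ and $s'$ yields $\mu_\theta[(\mathcal DF_t)^2]\lesssim1$. Since $|F_t|\le T$, the lemma follows from Eq. (D1). ∎

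### 2. Moments and covariances

Fix deterministic complex numbers $\phi_i$ of modulus one.

***Lemma 3.*** *(i) For every $p\ge2$, uniformly in $u$,*

$$\mathbb E\sup_{t\le T}\Big|N^{-1/2}\sum_{i\in\alpha}\phi_iZ_i(t)\Big|^p\lesssim_p1 .$$

*(ii) Suppose that $\Pr[\zeta\le T]\to0$. Consider the variables $N^{-1/2}\sum_{i\in\alpha}\phi_iZ_i(T)$ and $N^{-1/2}\sum_{i\in\alpha}\phi_i(S_i(0)-m^K_\alpha)$, for finitely many $\alpha$ and $u$. Their joint second moments change by $o(1)$ if $Z_i(T)$ and $S_i(0)-m^K_\alpha$ are replaced by $\bar Z_i=\int_0^Tu\,(d\eta_i+\eta_i\,ds)$ and $\eta_i(0)$. Here the $\eta_i$ are the centered partners.*

*Proof of (i).* For an update $a$ of neuron $i$, put

$$E_a=\frac{\mathbf 1_{B_a^1}}{\mu_i(B_a^1)}-\frac{\mathbf 1_{B_a^0}}{\mu_i(B_a^0)},\qquad \xi_a=N^{-1/2}\phi_i(b_a-\pi_a),$$

with $E_a=0$ if $\pi_a\in\{0,1\}$. The update changes the conditional density of the row by $(b_a-\pi_a)E_a$. The conditional mean square of this change, in the norm of $L^2(\mu_i)$, is at most $1/\mu_i(B_a)$.

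Define a linear functional on $\mathcal H$ by $\ell_a(W)=\hat E_a(\theta_i)\cdot W(\theta_i)$. Then $\|\ell_a\|\lesssim\|E_a\|_{L^2(\mu_i)}$. Also $\ell_a(\hat F_t)=\mu_i(E_aF_t)$, which is at most $2T$ in modulus. Summing the changes of the density gives

$$N^{-1/2}\sum_{i\in\alpha}\phi_iZ_i(t)=N^{-1/2}\sum_{i\in\alpha}\phi_iZ_i'(t)+\sum_{t_a\le t}\xi_a\ell_a(\hat F_t),\tag{D4}$$

where $a$ runs over the updates in population $\alpha$, and

$$Z_i'(t)=\int_0^{t\wedge\zeta}u\big[dS_i+(S_i-\mu_i(G_s|B_i(s)))ds\big]-\sum_{a\text{ of }i,\ t_a\le t}(b_a-\pi_a)\,\mu_i(E_aF_{t_a}).$$

Each $Z_i'$ is a martingale of the history. Its jumps are bounded and occur only at updates of $i$. The Burkholder–Davis–Gundy inequality therefore bounds the first term on the right of Eq. (D4).

For the second term, let

$$Q=\frac1N\sum_a\min\{N^{3/4},\,1/\mu_i(B_a)\}.$$

Expand $(NQ)^p$, for integer $p$, as a sum over $p$-tuples of neurons. By Eq. (C1), a tuple with $l$ distinct neurons contributes $O(N^{3(p-l)/4})$ to the mean. There are $O(N^l)$ such tuples, so $\mathbb EQ^p\lesssim_p1$.

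We use the Rosenthal–Burkholder inequality [20]. For a martingale $V$ in a Hilbert space, it bounds $\mathbb E\sup\|V\|^p$ by a constant depending only on $p$ times $\mathbb E\langle V\rangle^{p/2}+\mathbb E\sup\|\text{jump}\|^p$. Here $\langle V\rangle$ is the sum of the conditional mean squares of the jumps. We apply it conditionally on the clocks.

Call $a$ *thin* if $\min_b\mu_i(B_a^b)<N^{-3/4}$. The sum of $\xi_a\ell_a$ over the other updates is a martingale in the dual of $\mathcal H$. Its jumps are $O(N^{-1/8})$ and $\langle V\rangle\lesssim Q$, so all its moments are bounded. Lemma 2 then bounds its contribution to Eq. (D4). On the exceptional event of that lemma, the bound $|\ell_a(\hat F_t)|\le2T$ suffices.

Thin updates contribute at most $2TN^{-1/2}\sum_{\rm thin}|b_a-\pi_a|$. This sum has increments at most one, and its compensator is $\sum_{\rm thin}2\pi_a(1-\pi_a)\le2N^{1/4}Q$. By the same inequality, the contribution is $O(N^{-1/4})$ in $L^p$.

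*Proof of (ii).* Let $w_a=\ell_a(\hat F_T)$ and

$$\bar w_a=\int_0^Tu(s)\big[\bar\mu(G_s|B_a^1)-\bar\mu(G_s|B_a^0)\big]ds .$$

Unlike $w_a$, the number $\bar w_a$ is known before the outcome $b_a$. We claim that

$$\sum_a\xi_a(w_a-\bar w_a)\to0\quad\text{in probability}.\tag{D5}$$

The *label* of $a$ consists of $\theta_i$, the update times $t_1<\dots<t_k=t_a$ of $i$, and its earlier outcomes. Call the label *regular* if $k\le1/\varrho$ and consecutive times are at least $\varrho$ apart.

By Eq. (C1), the sums of $\xi_a\ell_a$ and of $\xi_a\bar w_a$ over irregular updates have mean square

$$O\big(\mathbb E[k_i2^{k_i};\ i\text{ has an irregular update}]\big).$$

This tends to zero with $\varrho$, uniformly in $N$. By Lemma 2 it suffices to treat the regular updates, for fixed $\varrho$.

Regular labels form a compact set. On it the probabilities $\bar\mu(B_a^b)$ are continuous and, by Eq. (B3), bounded below. So $\bar w_a$ is a continuous function of the label, uniformly in $u$. Lemma 1 gives $\max_a|w_a-\bar w_a|\to0$ in probability, where the maximum is over regular updates.

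Next, given $\epsilon>0$, sufficiently close regular labels satisfy $\|\ell_a-\ell_{a'}\|\le\epsilon$, simultaneously with probability tending to one. By Lemma 1 and Eq. (D2), it is enough to check that $\hat{\mathbf 1}_B(\theta)$ changes little with the times and with $\theta$.

- *Times.* If $B'$ is obtained by moving each $t_l$ to $t_l'$, then $\mu_\theta(B\triangle B')\le\sum_l\mu_\theta(G_{t_l}\ne G_{t_l'})$. This is small by Lemma 1.
- *Position.* Smooth the threshold steps in $\mathbf 1_B$ over a width $\lambda$. This gives a function $F$ of $h_{t_1},\dots,h_{t_k}$ with $\mu_\theta[(F-\mathbf 1_B)^2]\lesssim k(\lambda+K^{-1/2})$ for all $\theta$. Taylor's formula in Eq. (D1) gives
$$|\mathcal DF|\lesssim_{\lambda,k}K^{-1/2}\sum_l\Xi_{t_l}+K^{-1}\sum_j\Lambda_j+1 .$$
The right side is bounded in $L^2(\mu_\theta)$. Hence $\hat F$ is Lipschitz in $\theta$, uniformly in $N$.

Partition the regular labels into finitely many small boxes, independently of $N$. Let $a^*$ be the first update whose label lies in the same box as that of $a$. Then $\ell_{a^*}$ is known before $b_a$, and

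$$w_a-\bar w_a=(\ell_a-\ell_{a^*})(\hat F_T)+(w_{a^*}-\bar w_{a^*})+(\bar w_{a^*}-\bar w_a).$$

Multiply by $\xi_a$ and sum.

- With probability tending to one, $\sum\xi_a(\ell_a-\ell_{a^*})$ equals the martingale obtained by keeping only the terms with $\|\ell_a-\ell_{a^*}\|\le\epsilon$. That martingale has mean square $O(\epsilon^2)$, and Lemma 2 controls its value on $\hat F_T$.
- The second sum is a finite combination of martingales bounded in $L^2$, one for each box. The coefficients tend to zero in probability.
- The third sum is a martingale with mean square $O(\epsilon^2)$, if the boxes are small enough.

Since $\epsilon$ is arbitrary, Eq. (D5) follows. By the moment bounds of part (i), it also holds in $L^2$.

We may thus replace $Z_i(T)$ by

$$\tilde Z_i=Z_i'(T)+\sum_{a\text{ of }i}(b_a-\pi_a)\bar w_a .$$

These are terminal values of purely discontinuous martingales that start at zero. Those of distinct neurons have no common jumps. They are therefore uncorrelated with each other and with the initial states, and only single-neuron terms remain in the second moments.

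For a uniformly chosen neuron, $\tilde Z_i-Z_i(T)\to0$ in probability by the convergence of $w_a-\bar w_a$. Also $Z_i(T)-\bar Z_i\to0$ in probability by Lemma 1. All these variables are $O(1+k_i)$. Hence $N^{-1}\sum_i\mathbb E|\tilde Z_i-\bar Z_i|^2\to0$, which proves (ii). ∎

## Appendix E: Proofs of Correlation Theorems 1 and 2

### 1. Reduction to a linear equation

Define the modes of the activity,

$$y_\alpha^{(n)}=\frac1N\sum_{i\in\alpha}e^{in\theta_i}(S_i-m^K_\alpha),\qquad\text{so that}\qquad x_{\alpha\beta}(\theta)=m^K_\beta+\sum_nf^{(n)}_{\alpha\beta}y_\beta^{(n)}e^{-in\theta}.$$

They satisfy exactly

$$dy^{(n)}=\big[(L^{(n)}-1)y^{(n)}+R^{(n)}\big]dt+d\mathcal N^{(n)},\tag{E1}$$

where

$$d\mathcal N_\alpha^{(n)}=\frac1N\sum_{i\in\alpha}e^{in\theta_i}\big[dS_i+(S_i-\mu_i(G_t))dt\big],$$

$$R_\alpha^{(n)}=\frac1N\sum_{i\in\alpha}e^{in\theta_i}\big(\mu_i(G_t)-m_\alpha^K\big)-(L^{(n)}y^{(n)})_\alpha .$$

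Let $\|y\|$ be the largest $|y^{(n)}_\alpha|$ with $n\in\mathcal M\cup\{0\}$. Before an admissible time $\zeta$, Eqs. (A1) and (C2) give

$$|R^{(n)}|\lesssim K\max_{\alpha,\beta,\theta}|x_{\alpha\beta}(\theta)-m^K_\beta|^2+K/N\ \lesssim\ K\|y\|^2+K/N.\tag{E2}$$

Dropping the superscript $n$, define

$$\tilde y(t)=e^{(L-1)t}y(0)+\int_0^{t\wedge\zeta}e^{(L-1)(t-s)}d\mathcal N(s).$$

Integration by parts shows that $Y$ in Eq. (5) is given by the same formula without stopping, with $\eta(0)$ and $d\eta+\eta\,ds$ in place of $y(0)$ and $d\mathcal N$.

Let $\Gamma_*\gtrsim\Gamma_n$. Suppose that we find an admissible $\zeta$ such that

$$\Pr[\zeta\le T]=o(\Gamma_*^2/N)=o(1),\qquad\sup_{t\le T}\mathbb E\big[|y-\tilde y|^2;\ \zeta>T\big]=o(\Gamma_*^2/N).\tag{E3}$$

The restriction to $\zeta>T$ can then be removed, because $y$ is bounded and $\mathbb E|\tilde y|^4\lesssim\Gamma_*^4/N^2$ by Lemma 3(i). Lemma 3(ii) gives, for each $s,t$,

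$$N\,\mathbb E\,\tilde y(t)\tilde y(s)^\dagger=\mathbb E\,Y(t)Y(s)^\top+o(\Gamma_*^2).$$

The matrix $N\mathbb E\langle\delta y\,\delta y^\dagger\rangle_T$ equals $NC_T^{(n)}$ plus the terms with $i=j$. The latter converge to $A_T$ by Lemma 1. Dominated convergence in $s,t$ now yields

$$NC_T^{(n)}=\Sigma_T^{(n)}-A_T+o(\Gamma_*^2).\tag{E4}$$

### 2. Arbitrary architectures

Let $\rho=\Gamma N^{-1/2+\epsilon/4}$, and let $\zeta$ be the first time that $\|y\|>\rho$. Since $\sqrt K\rho\to0$, this time is admissible. By Eq. (E2), $|R^{(n)}|\lesssim N^{-1/2-\epsilon/2}$ before $\zeta$. Hence

$$|y^{(n)}-\tilde y^{(n)}|\lesssim\Gamma_nN^{-1/2-\epsilon/2}\qquad\text{on }[0,\zeta\wedge T].\tag{E5}$$

Take a time grid of mesh at most $K^{-1/2}$, with $O(\sqrt K)$ points. If $t'$ is the grid point following $t$, then $\tilde y(t)$ is a matrix of norm $O(1)$ applied to

$$e^{(L-1)t'}y(0)+\int_0^{t\wedge\zeta}e^{(L-1)(t'-s)}d\mathcal N(s).$$

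Lemma 3(i) and a union bound give $\Pr[\sup_t\|\tilde y\|>\rho/2]\lesssim_p\sqrt KN^{-p\epsilon/4}$ for every $p$. Outside this event, Eq. (E5) forces $\zeta>T$. So Eq. (E3) holds with $\Gamma_*=\Gamma_n$, and Eq. (E4) is the asserted expansion.

By Eq. (B3), the covariance of $Y$ splits into the contributions of the initial state, a white noise and a process of bounded variance. Each is $O(\Gamma_n^2)$. For $s<t$, the white noise on $[s,t]$ alone gives

$$\mathbb E|Y(t)-Y(s)|^2\gtrsim\int_0^{t-s}\|e^{s'L}\|^2ds'.$$

Since $\mathrm{tr}\,\Sigma_T=T^{-2}\iint_{s<t}\mathbb E|Y(t)-Y(s)|^2$, the lower bound follows by keeping the pairs with $t-s\ge T/2$. This proves Theorem 1. ∎

### 3. Layered architectures

Call $\beta$ a *sender* if an arrow leaves it. Senders have depth at most $d-1$. Otherwise the target of the arrow would have depth $d$ and would not be free, contrary to condition 2.

Put $\delta=(K^d/N)^{1/4}$. Let $\zeta$ be the first time that $\sqrt K|y^{(0)}|>\delta$, or that $\sqrt K|y_\beta^{(n)}|>\delta$ for some sender $\beta$ and some $n\in\mathcal M$. Only these modes enter the local rates, so $\zeta$ is admissible. Let

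$$\nu=N^{-1/2}+\|y(0)\|+\sup_{t\le T}\|\mathcal N(t\wedge\zeta)\| .$$

By Lemma 3(i), all moments of $\sqrt N\nu$ are bounded.

*The remainder.* Let $n\in\mathcal M$. If no arrow enters $\alpha$, then $\mu_i(G_t)$ is the same for all $i\in\alpha$, and $R^{(n)}_\alpha=0$. Otherwise, expand $\Phi_\alpha$ around $m^K+y^{(0)}$. The constant term has no $n$-th mode, so Eqs. (A1) and (C2) give

$$|R_\alpha^{(n)}|\lesssim\delta\sqrt K\max_{\beta\to\alpha,\ n'\in\mathcal M}|y_\beta^{(n')}|+K/N.\tag{E6}$$

*A weighted estimate.* Let $\|y\|_*$ be the supremum of $K^{-d(\alpha)/2}|y_\alpha^{(n)}(t)|$ over $\alpha$, $n\in\mathcal M$ and $t\le\zeta\wedge T$. Put $d^+(\alpha)=d(\alpha)$ if $\alpha$ is free, and $d^+(\alpha)=d(\alpha)+1$ otherwise. Every arrow $\beta\to\alpha$ satisfies $d(\beta)+1\le d^+(\alpha)$.

Solve Eq. (E1) one strongly connected component at a time, following the arrows. A free population has propagator $e^{-t}$. On any other component the depth is constant, and the propagator is $O(e^{-c\sqrt Kt})$ by condition 1 and Eq. (2). A bounded forcing is then reduced by a factor $K^{-1/2}$. In both cases, integration by parts bounds the direct effect of the noise by $O(\nu)$. Induction gives

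$$\|\tilde y\|_*\lesssim\nu,\qquad\|y-\tilde y\|_*\lesssim\sup_{\alpha,n,t}K^{-d^+(\alpha)/2}|R_\alpha^{(n)}(t)|\lesssim\delta\|y\|_*+\sqrt K/N,$$

where the last step uses Eq. (E6). For large $N$ it follows that

$$\|y\|_*\lesssim\nu,\qquad\|y-\tilde y\|_*\lesssim\delta\nu.\tag{E7}$$

*The stopping time.* For senders, Eq. (E7) gives $\sqrt K|y_\beta^{(n)}|\lesssim K^{d/2}\nu=\delta^2\sqrt N\nu$. For the uniform mode, Eq. (E2) gives $|R^{(0)}|\lesssim\delta^2$. The stability of $\bar J^{(0)}$ then yields

$$\sqrt K|y^{(0)}|\lesssim\sqrt K\nu+\delta^2\lesssim\delta^2\sqrt N\nu .$$

These bounds include the time $\zeta\wedge T$. Thus $\zeta\le T$ requires $\sqrt N\nu\gtrsim1/\delta$, which has probability $O(\delta^p)$ for every $p$. Together with Eq. (E7), this proves Eq. (E3) with $\Gamma_*=K^{d/2}$.

*The leading term.* Both $L$ and $\bar J^{(n)}$ are block triangular. Their diagonal blocks are either stable or the $1\times1$ zero blocks of free populations. A walk visits at most $d+1$ free populations, so the resolvents have a pole of order at most $d+1$ at zero. Hence $P\le d+1$, with equality exactly when $M\ne0$.

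The spectral projection $\Pi_K$ of $L$ at zero converges to $\Pi$, by Eq. (2), and

$$e^{tL}=\sum_{k=0}^d\frac{t^kL^k}{k!}\,\Pi_K+O(e^{-c\sqrt Kt}).$$

In particular $\Gamma_n\lesssim K^{d/2}$, so Eq. (E4) applies. Substituting this expansion in Eq. (5) gives $K^{-d/2}Y\to M\,(k_d*\eta)$ uniformly. This proves Eq. (6).

Finally, by Appendix B, the variance of $(k_d*\eta_\alpha)(t)$ tends to $q_\alpha^\infty$ plus the double integral in Eq. (7). The variance of its time average tends to $q_\alpha^\infty$. This identifies the limit of $\kappa_{\alpha,T}$. The strict inequality follows from Eq. (4) and

$$\iint k_d(s)k_d(s')e^{-|s-s'|}\,ds\,ds'=\frac1\pi\int_{-\infty}^\infty\frac{d\omega}{(1+\omega^2)^{d+1}}=4^{-d}\binom{2d}d .$$

This proves Theorem 2. ∎
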